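# Learning without Timestamps: Exact Delay Thresholds under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning in $\lambda$-variationally stable games when gradient reports are noisy, delayed and carry no timestamps, and when the delay of a report may depend on its value. Suppose the report of round $t$ arrives by round $D(t)$. We determine exactly which deadlines $D$ allow some learning rule to converge to Nash equilibrium. For general zero-mean noise, the condition is $\liminf D(t)/t=1$. For additive noise with a known log-concave law, the condition is that an explicit gap $\Delta$ between tail quantiles vanishes. Gaussian noise therefore permits $D(t)=t\,e^{o(\sqrt{\log t})}$ but not $t\,e^{c\sqrt{\log t}}$ for any $c>0$, while Laplace noise does not permit $D(t)=1.01\,t$. Above the threshold, the best asymptotic error that can be guaranteed in a quadratic game on $[-1,1]$ is exactly $\min\{1,\Delta/2\}$. The lower bounds hold for all learning rules, although no report is ever lost or altered. One bit of timestamp per report removes every restriction on $D$.

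## 1 Introduction

In online learning, a player repeatedly chooses an action and adjusts it using the payoff gradient she observes. When several players do this in a fixed game, one hopes that their actions approach a Nash equilibrium. In decentralized systems, however, gradients often arrive late and out of order, and a player may not know which round a given gradient describes.

Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [11] showed that this need not prevent convergence. In $\lambda$-variationally stable games, online mirror descent (OMD) converges under synchronous bounded delays. Their variant, delayed mirror descent (DMD), converges under asynchronous delays of order $t\log t$. Neither algorithm uses timestamps. Both results assume exact gradients, and noise is left for future work.

Noise changes the role of delays, because the disturbance that corrupts a report may also slow it down. An unusually long travel time, for instance, is also reported late. The reports in hand are then a biased sample. The missing ones do arrive eventually, but by then they are mixed with newer reports and cannot be identified. Our question is the following: *how much delay can noisy learning tolerate without timestamps?*

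**Related Work.** The delay model without timestamps is due to [10] and was extended to games in [11]. Convergence under noise is known for variationally stable games without delays [6], for monotone games with bandit feedback and sublinear delays [3], and for a single objective with polynomially growing delays [12]. Analyses of asynchronous stochastic methods commonly assume that delays are independent of the noise, and [7] points out that this can fail in practice. Dependent delays are treated in [4] for bandits and in [2] for stochastic optimization, where the learner knows the arm or the iteration behind each observation. Sharp lower bounds for delayed monotone problems are given in [1], for exact feedback and a fixed delay.

The closest statistical work is that of Ma, Verchand, Berrett, Wang and Samworth [5]. They show that a Gaussian mean can be estimated consistently from a sample whose entries go missing depending on their values. The use of extreme observations against such selection, and the $\sqrt{\log}$ scale in the Gaussian case, appear there. A lower bound for delays needs a different argument: every observation must be delivered, the learner watches the stream forever, and she influences it through her actions. Our main tool is the soft local time coupling of Popov and Teixeira [8].

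**Our Contributions.** First, we give necessary and sufficient conditions on the delays for convergence, and the exact attainable error in quadratic games (Theorem 3.2). We are not aware of an earlier threshold of this kind that applies to all learning rules.

Second, we show that noise reverses the ranking of the two algorithms of [11]. Plain OMD converges under asynchronous sublinear delays (Theorem 4.2), whereas DMD can fail when reports are at most one round late.

Third, we construct delays under which the entire future stream of reports reveals nothing about the gradients, as long as these remain small (Section 5). This also defeats players who try to recognize their reports by marking them with small changes of action.

## 2 Problem Setup

### 2.1 Variationally Stable Games

Each player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{d_i}$ and a payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. The gradients $v_i=\nabla_{x_i}u_i$ are Lipschitz. For $\lambda\in\mathbb R^N_{++}$, write $\langle w,x\rangle_\lambda=\sum_i\lambda_i\langle w_i,x_i\rangle$.

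**Definition 2.1** ([11])**.** The game is *$\lambda$-variationally stable* if there is a nonempty compact set $\mathcal X^*\subset\mathcal X$ such that $\langle v(x),x-x^*\rangle_\lambda\le0$ for all $x\in\mathcal X$ and $x^*\in\mathcal X^*$, with equality exactly when $x\in\mathcal X^*$.

In that case $\mathcal X^*$ is the set of Nash equilibria [11]. Our lower bounds need only the one-player *quadratic games*
$$u_\theta(x)=-\tfrac12(x-\theta)^2,\qquad x,\theta\in[-1,1].$$
They extend to any $N$ by adding players who do not affect the first.

Given continuous strongly convex regularizers $h_i$, the choice map $C_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\{\langle y_i,x_i\rangle-h_i(x_i)\}$ is Lipschitz. The $\lambda$-Fenchel coupling is $F^\lambda(x,y)=\sum_i\lambda_i(h_i(x_i)-\langle x_i,y_i\rangle+h_i^*(y_i))$. By [11, Lemma 4.2], there are $K,K'>0$ with
$$F^\lambda(x,y)\ge K\|C(y)-x\|^2,\tag{2.1}$$
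$$F^\lambda(x,y+w)\le F^\lambda(x,y)+\langle w,C(y)-x\rangle_\lambda+K'\|w\|^2.\tag{2.2}$$
As in [11], we assume that $C$ is *conforming*: $C(y^n)\to x$ implies $F^\lambda(x,y^n)\to0$.

### 2.2 Noisy Feedback under Delays

In round $s=1,2,\dots$, the joint action $x^s$ generates for player $i$ the *report* $\hat v_i^s=v_i(x^s)+\xi_i^s$. Let $\mathcal F_s$ be the full history before $\xi^s$ is drawn. We consider two noise models, the second a special case of the first.

**Assumption 1.** $\mathbb E[\xi^s\mid\mathcal F_s]=0$ and $\mathbb E[\|\xi^s\|^2\mid\mathcal F_s]\le\sigma^2$ for some finite $\sigma$.

**Assumption 2.** Given $\mathcal F_s$, each coordinate of $\xi^s$ has law $\nu$, where $\nu$ has mean zero and a log-concave density $p$.

A *deadline* is a nondecreasing map $D:\mathbb N\to\mathbb N$ with $D(s)\ge s$. A *scheduler* delivers $\hat v_i^s$ at the end of a round $r_i(s)\in[s,D(s)]$. Its decisions may depend on everything generated so far and on private randomness.

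At the end of round $t$, player $i$ sees only the multiset $\{\hat v_i^s:r_i(s)=t\}$. A *learning rule* measurably maps her past observations and an independent random seed to her next action. It may use $D$ and, under Assumption 2, $\nu$.

**Definition 2.2.** A deadline is *tolerable* for a noise model if some learning rule ensures $\operatorname{dist}(x^t,\mathcal X^*)\to0$ almost surely, for every $\lambda$-variationally stable game, every noise process in the model and every scheduler.

## 3 The Tail Gap: A Sharp Criterion

### 3.1 The Tail Gap

**Definition 3.1.** Let $\xi\sim\nu$. For real $t>1$, define $q_\pm(t)$ by $\mathbb P(\pm\xi>q_\pm(t))=1/t$. The *tail gap* is
$$\Delta=\min_\pm\ \liminf_{t\to\infty}\,\big[q_\pm(D(t))-q_\pm(t)\big]\in[0,\infty].$$

Informally, the largest noise value a player has received by round $D(t)$ lies between $q_+(t)$ and $q_+(D(t))$. The scheduler decides where.

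**Theorem 3.2.**

1. *Under Assumption 1, $D$ is tolerable if and only if $\liminf_t D(t)/t=1$. The condition remains necessary for bounded noise.*
2. *Under Assumption 2, $D$ is tolerable if and only if $\Delta=0$.*
3. *Under Assumption 2, consider the guarantee that $\limsup_t|x^t-\theta|\le e$ almost surely, for all quadratic games and all schedulers. Some rule provides it if and only if $e\ge\min\{1,\Delta/2\}$.*

*When the condition in Statement 1 or 2 fails, then for every rule and every $\varepsilon>0$ there is an instance with a quadratic game in which play converges to equilibrium with probability less than $\varepsilon$.*

Section 4 proves the positive claims and Section 5 the negative ones.

### 3.2 Properties of the Tail Gap

We treat the upper tail and write $q=q_+$, $Q(y)=\mathbb P(\xi>y)$ and $W=-\log Q$. Thus $W(q(t))=\log t$. The lower tail is handled by reflection.

**Lemma 3.3.** *On the interior of the support of $\nu$, the function $W$ is convex and strictly increasing, and $p/Q$ is nondecreasing. There is $\kappa\in[0,\infty)$ such that $q(ct)-q(t)\to\kappa\log c$ as $t\to\infty$, for every $c>0$.*

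*Proof:* Tail functions of log-concave densities are log-concave [9]. Hence $W$ is convex, with $W'=p/Q>0$. Its inverse $\varphi$ is concave and increasing on $(0,\infty)$, and $q(t)=\varphi(\log t)$. Take $\kappa=\lim_{u\to\infty}\varphi'(u)$. ∎

The asymptotics of $\varphi'$ give the following examples. Each condition needs to hold only along a subsequence of rounds.

| Noise law | Order of $\varphi'(u)$ | $D$ is tolerable exactly when |
|---|---|---|
| Laplace, logistic | $1$ | $D(t)=(1+o(1))\,t$ |
| Gaussian | $u^{-1/2}$ | $D(t)=t\exp(o(\sqrt{\log t}))$ |
| density $\propto\exp(-\lvert y\rvert^b)$, $b>1$ | $u^{1/b-1}$ | $D(t)=t\exp(o((\log t)^{1-1/b}))$ |
| centered Gumbel (lighter tail) | $u^{-1}$ | $D(t)=t^{1+o(1)}$ |
| uniform | $e^{-u}$ | always |

*Remark* 3.1. For the delays of order $t\log t$ considered in [11], Gaussian noise gives $\Delta=0$, so convergence is possible. Laplace noise gives $\Delta=\infty$, so no almost sure guarantee in the quadratic games improves on always playing $0$.

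## 4 Convergence below the Threshold

### 4.1 Mirror Descent with Vanishing Errors

The next lemma is the Lyapunov argument of [11], in the form we need.

**Lemma 4.1.** *In a $\lambda$-variationally stable game, let $x^n=C(y^n)$ and $y^{n+1}=y^n+\gamma_n(v(x^n)+b^n)$. If $0<\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $b^n\to0$, then $\operatorname{dist}(x^n,\mathcal X^*)\to0$.*

*Proof:* Put $V(y)=\min_{x^*\in\mathcal X^*}F^\lambda(x^*,y)$ and fix $\delta>0$. Since $C$ is conforming and $\mathcal X^*$ is compact, the set $\{C(y):V(y)\ge\delta\}$ is at positive distance from $\mathcal X^*$. On this set, compactness gives $\langle v(x),x-x^*\rangle_\lambda\le-c<0$ for all $x^*\in\mathcal X^*$. Applying (2.2) at the minimizer defining $V(y^n)$,
$$V(y^{n+1})\le V(y^n)+\gamma_n\big(\langle v(x^n),x^n-x^*\rangle_\lambda+o(1)\big).$$
For large $n$, therefore, $V$ drops by at least $c\gamma_n/2$ when $V\ge\delta$, and rises by at most $\delta$ otherwise. So it falls below $\delta$ at some such $n$ and never exceeds $2\delta$ afterwards. Now use (2.1). ∎

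*Remark* 4.1. The same proof, with $V=\frac12\min_{x^*}\langle x-x^*,x-x^*\rangle_\lambda$, applies to the Euclidean projected update $x^{n+1}=\operatorname{proj}_{\mathcal X}(x^n+\gamma_n(v(x^n)+b^n))$. This update can be used in Algorithm 1 below, so Theorem 3.2 does not depend on finding a conforming regularizer.

### 4.2 Convergence of OMD under Sublinear Delays

**Theorem 4.2.** *Fix a $\lambda$-variationally stable game. Suppose Assumption 1 holds and $D(t)/t\to1$. Then the OMD iterates*
$$x^t=C(y^t),\qquad y_i^{t+1}=y_i^t+\frac1t\sum_{s:\,r_i(s)=t}\hat v_i^s$$
*satisfy $\operatorname{dist}(x^t,\mathcal X^*)\to0$ almost surely, for every scheduler.*

*Proof:* Choose a nonincreasing sequence $\epsilon_t\to0$, with $\epsilon_t\ge t^{-1/4}$, such that $D(s)\le t$ whenever $s\le(1-\epsilon_t)t$. A martingale whose increments have bounded variance is almost surely $o(t^{3/4})$. We apply this to the noise and to the compensated norms of the reports. With $M=\max\|v\|+\sigma$, we get, almost surely and uniformly in $t'<t$,
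$$\sum_{s\le t}\xi^s=o(t^{3/4}),\qquad\sum_{t'<s\le t}\|\hat v^s\|\le M(t-t')+o(t^{3/4}).\tag{4.1}$$

Set $t_1=1$, $t_{n+1}=t_n+\lceil t_n\sqrt{\epsilon_{t_n}}\rceil$ and $\gamma_n=t_{n+1}/t_n-1$. Then $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $t_n^{-1/4}\le\epsilon_{t_n}\le\gamma_n^2$.

By (4.1), the reports arriving in the block $(t_n,t_{n+1}]$ have total norm $O(\gamma_nt_n)$. Hence $y$ and $x$ move by $O(\gamma_n)$ within the block, and replacing each step $1/t$ by $1/t_n$ costs $O(\gamma_n^2)$. The reports arriving in the block differ from those generated in it only by reports pending at its two ends. These have total norm $O(\gamma_n^2t_n)$. Using the first part of (4.1),
$$y^{t_{n+1}+1}=y^{t_n+1}+\gamma_nv(x^{t_n+1})+O(\gamma_n^2).$$
Lemma 4.1 applies to the first rounds of the blocks, and the movement within blocks vanishes. ∎

*Remark* 4.2. DMD steps along the mean of the latest nonempty batch of reports, and this averaging introduces bias. Take one player, i.i.d. standard Gaussian noise, and rounds grouped in triples. Deliver every report at once, except that the middle report of a triple waits one round if its noise is negative.

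The total noise used over a triple is $\xi^1+\xi^2+\xi^3$ if $\xi^2\ge0$, and $2\xi^1+(\xi^2+\xi^3)/2$ otherwise. Its mean is $m=\frac12\mathbb E\max\{\xi,0\}>0$. For the payoff $-mx/6$ on $[-1,1]$, the drift per triple is $m/2$. With any nonincreasing, square-summable, non-summable step sizes, $y^t\to+\infty$ almost surely. Euclidean DMD thus converges to the worst action.

### 4.3 Epoch Mirror Descent

To reach the exact threshold, players hold their actions fixed over epochs. Put $T_0=0$ and $T_k=D(t_k)$, where the integers $t_k>T_{k-1}$ are chosen below. We call the rounds $(T_{k-1},t_k]$ the *core* of epoch $k$. All core reports arrive within the epoch, together with at most $T_{k-1}$ reports from earlier epochs.

---

**Algorithm 1** Epoch Mirror Descent (player $i$)

1: Choose an initial $\bar y_i^1$.
2: **for** $k=1,2,\dots$ **do**
3: &emsp;Play $\bar x_i^k=C_i(\bar y_i^k)$ in all rounds of $(T_{k-1},T_k]$.
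4: &emsp;Form an estimate $\hat g_i^k$ from the reports received in these rounds.
5: &emsp;$\bar y_i^{k+1}=\bar y_i^k+\hat g_i^k/k$
6: **end for**

---

**Lemma 4.3.** *There are choices of $t_k$ and of estimates, independent of the game, with the following properties. They hold however the epoch actions $\bar x^k$ are selected from the past.*

1. *Under Assumption 1, if $\liminf D(t)/t=1$, then $\hat g^k-v(\bar x^k)\to0$ almost surely.*
2. *Under Assumption 2, $\limsup_k\|\hat g^k-v(\bar x^k)\|_\infty\le\Delta/2$ almost surely.*

*Proof:* Let $j_k=k^4(T_{k-1}+1)$. We always take $t_k\ge3j_k$.

For Statement 1, choose $t_k$ with $D(t_k)\le(1+k^{-4})t_k$, and let $\hat g_i^k$ be the mean of the received reports. There are at least $t_k/2$ of them. The noise summed over the core has expected norm at most $\sigma\sqrt{t_k}$. At most $2k^{-4}t_k$ rounds $s\le T_k$ lie outside the core, and each has $\mathbb E\|\hat v_i^s-v_i(\bar x^k)\|=O(1)$. Hence $\mathbb E\|\hat g_i^k-v_i(\bar x^k)\|=O(k^{-2})$, which is summable.

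For Statement 2, we may assume that $\Delta$ is finite and attained by the upper tail. Put $c_k=1+1/k$ and
$$L_k=q\Big(\frac{t_k}{c_kj_k}\Big),\qquad U_k=q\Big(\frac{c_kD(t_k)}{j_k}\Big).$$
By Lemma 3.3 and the definition of $\Delta$, we can choose $t_k$ so that
$$U_k-L_k\le\Delta+2\kappa\log c_k+1/k.$$
In each coordinate, let the estimate be the $j_k$-th largest value received, minus $(L_k+U_k)/2$.

Fix a coordinate, with true value $g$. The number of core rounds whose noise exceeds $L_k$ is binomial with mean at least $c_kj_k-T_{k-1}$. The number of rounds of the epoch whose noise exceeds $U_k$ is binomial with mean at most $j_k/c_k$. Both variances are at most $2j_k$, and $T_{k-1}\le k^{-4}j_k$. By Chebyshev's inequality, except with probability $O(k^2/j_k)=O(k^{-2})$, the first number is at least $j_k$ and the second is less than $j_k-T_{k-1}$.

On this event, whatever the scheduler does, at least $j_k$ received values exceed $g+L_k$ and fewer than $j_k$ exceed $g+U_k$. The error is therefore at most $(U_k-L_k)/2$. The Borel–Cantelli lemma finishes the proof. ∎

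Lemmas 4.1 and 4.3 give sufficiency in Statements 1 and 2 of Theorem 3.2. For Statement 3, let $\bar x^{k+1}$ be the projection of $\bar x^k+\hat g^k$ onto $[-1,1]$. Since $\bar x^k+v(\bar x^k)=\theta$, this guarantees error $\Delta/2$. Always playing $0$ guarantees error $1$.

*Remark* 4.3. Suppose each report carries one bit saying whether it comes from a core round. All earlier core reports have arrived by $T_{k-1}$, so a player can average exactly the current core. By the proof of Statement 1, *every* deadline is then tolerable under Assumption 1. The same holds without the bit if arrival times are fixed in advance, since the received reports then form a deterministic set.

## 5 Masking: Failure above the Threshold

### 5.1 Maskable Channels

In a quadratic game, the gradient is $g=\theta-x\in[-2,2]$. A *channel* draws the report $Y$ from a density $p_g$ with mean $g$, relative to a fixed measure $\mu$ (Lebesgue or finite counting measure). We assume $p_g(y)$ is positive and continuous in $g$. For $a\in(0,1]$, put
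$$p_{\min}=\min_{|g|\le a}p_g,\qquad p_{\max}=\max_{|g|\le a}p_g,\qquad R=p_{\max}/p_{\min}.$$

**Definition 5.1.** The channel is *$a$-maskable* under $D$ if, for some $c>1$,
$$\sum_{s\ge1}\ \sup_{|g|\le a}\mathbb P_g\big(c\,s\,R(Y)>D(s)\big)<\infty.\tag{5.1}$$

**Lemma 5.2.**

1. *If $\liminf D(t)/t>1$, the two-valued channel $p_g(\pm3)=(3\pm g)/6$ is $a$-maskable for some $a$.*
2. *For $p$ as in Assumption 2, the channel $p_g=p(\cdot-g)$ is $a$-maskable whenever $2a<\Delta$.*

*Proof:* In Statement 1, $R=(3+a)/(3-a)$. For small $a$ and $c$ close to $1$, only finitely many terms of (5.1) are nonzero.

In Statement 2, $\Delta>0$ forces both tails to be unbounded, so $p$ is positive and continuous on $\mathbb R$. Put $H(y)=W(y+2a)-W(y)$, which is positive and nondecreasing.

Let $Y=g+\xi$ with $|g|\le a$. Then $R(Y)=p(z)/p(z')$ for some $z,z'\in[Y-a,Y+a]$. If $z\le z'$, Lemma 3.3 gives
$$R(Y)\le Q(z)/Q(z')\le e^{H(Y-a)}\le e^{H(\xi)}.$$
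If $z>z'$, the reflected bound holds. Neither bound involves $g$. By symmetry, it suffices to prove that $\sum_s\mathbb P(H(\xi)+\log c>\log(D(s)/s))$ is finite for $c$ close to $1$.

Choose $\delta>0$ with $2a+2\delta<\Delta$, and set $\beta=\frac12(W(2\delta)-W(0))>0$. For large $s$ we have $q(s)\ge0$ and $q(D(s))\ge q(s)+2\delta+2a$. By convexity,
$$\log\frac{D(s)}s=W(q(D(s)))-W(q(s))\ge H(q(s)+2\delta)+2\beta.$$
If $\log c\le\beta$, the event in question therefore implies
$$H(\xi)>H(q(s)+2\delta)+\beta.\tag{5.2}$$

Call an integer $n\ge0$ *marked* if $\lfloor H((n+1)\delta)/\beta\rfloor>\lfloor H(n\delta)/\beta\rfloor$. Under (5.2), the function $\lfloor H/\beta\rfloor$ increases between $q(s)+2\delta$ and $\xi$. So some marked $n$ satisfies $q(s)<(n-1)\delta$ and $n\delta\le\xi$. For a given $n$, the first inequality holds for at most $1/Q((n-1)\delta)$ values of $s$, and the second has probability $Q(n\delta)$. Apart from finitely many terms, our sum is thus at most
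$$\sum_{n\text{ marked}}e^{-w_n},\qquad w_n=W(n\delta)-W((n-1)\delta).$$

Let $n_1<n_2<\cdots$ be the marked integers, so that $H((n_j+1)\delta)\ge j\beta$. With $b=\lceil2a/\delta\rceil+2$, we have $(n_{j+b}-1)\delta\ge(n_j+1)\delta+2a$. Comparing slopes of the convex function $W$,
$$\frac{w_{n_{j+b}}}\delta\ge\frac{H((n_j+1)\delta)}{2a}\ge\frac{j\beta}{2a}.$$
The series therefore converges. ∎

### 5.2 Impossibility of Convergence

**Theorem 5.3.** *Fix an $a$-maskable channel and any learning rule.*

1. *The infimum of $\mathbb P(x^t\to\theta)$ over quadratic games and schedulers is $0$.*
2. *For every $e<a$, some quadratic game and scheduler give $\mathbb P(\limsup_t|x^t-\theta|>e)>0$.*

With Lemma 5.2, this proves all the negative claims of Theorem 3.2.

*Remark* 5.1. The proof considers auxiliary systems in which $\theta$ changes finitely often. It has four steps.

1. We define a scheduler, and compare each auxiliary system with a true game.
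2. We generate all the systems from one Poisson process.
3. We show that a late change of $\theta$ leaves the player's entire observation sequence unchanged, with high probability, provided the gradients stay in $[-a,a]$.
4. We deduce both statements.

*Proof:*

**Step 1: The scheduler.** Let $\vartheta=(\theta_s)$ be a deterministic, eventually constant sequence in $[-1,1]$. In round $s$, the *$\vartheta$-scheduler* computes $g_s=\theta_s-x^s$ and draws an independent standard exponential variable $E_s$. It maintains a function $G_s$, starting from $G_0=0$.

If $|g_s|>a$, it delivers the report $Y_s$ immediately and keeps $G_s=G_{s-1}$. Otherwise the round is *active*, and it sets
$$G_s=G_{s-1}+E_s\,p_{g_s},\qquad\tau_s=\Big\lceil\sqrt c\;\frac{G_s(Y_s)}{p_{\min}(Y_s)}\Big\rceil.$$
It then delivers $Y_s$ in the round of $[s,D(s)]$ nearest to $\tau_s$. This scheduler always meets the deadline and does not look into the future.

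*System $\vartheta$* is the process in which this scheduler is used and $Y_s$ is drawn from $p_{g_s}$. Let $\theta$ be the final value of $\vartheta$, and compare system $\vartheta$ with the game $u_\theta$ under the same scheduler. Their transition kernels differ in finitely many rounds, where one positive density replaces another. Hence their laws are mutually absolutely continuous, and their total variation distance is at most
$$\Omega(\vartheta)=\sum_s\omega(|\theta_s-\theta|).\tag{5.3}$$
Here $\omega$ is the modulus of continuity of $g\mapsto p_g$ in total variation. By Scheffé's lemma this map is continuous on $[-2,2]$, so $\omega$ is continuous and $\omega(0)=0$.

**Step 2: A common construction.** Let $\Pi$ be a Poisson process of points $(y,\zeta)$ with intensity $\mu(dy)\,d\zeta$, where $\zeta>0$. We use the following fact [8, Proposition 4.1].

> Let $f$ be a probability density for $\mu$, and let $E$ be the least number such that $\zeta\le Ef(y)$ for some point of $\Pi$. This point is almost surely unique. Its first coordinate $Y$ has density $f$, and $E$ is an independent standard exponential. The other points, shifted to $(y,\zeta-Ef(y))$, form a copy of $\Pi$ independent of $(E,Y)$.

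In an active round, raise the graph of $G_{s-1}$ by a multiple of $p_{g_s}$ until it meets a new point of $\Pi$. Let $E_s$ be that multiple and $Y_s$ the first coordinate of the point. We say that the point is *collected* in round $s$. In an inactive round, generate $(E_s,Y_s)$ from independent auxiliary randomness.

Applying the quoted fact conditionally on the past, round by round, shows that this construction has the law of system $\vartheta$. We use the same $\Pi$, auxiliary randomness and player's seed for all systems.

The points collected by round $t$ are exactly those with $\zeta\le G_t(y)$. A point $(y,\zeta)$ collected in round $s$ has $\zeta=G_s(y)$, so
$$\tau_s=\lceil\sqrt c\,\zeta/p_{\min}(y)\rceil.\tag{5.4}$$
The right side depends only on the point, and not on the system or the round of collection.

**Step 3: Late changes are invisible.** Call a system *regular after $T$* if, for every $s>T$,
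$$\sum_{\sqrt T<k\le s}E_k\ge\frac s{\sqrt c},\qquad\sum_{k\le s}E_k\le\sqrt c\,s,$$
and $c\,s\,R(Y_s)\le D(s)$ whenever round $s$ is active. In each system the $E_k$ are i.i.d. By the strong law and (5.1), regularity fails with probability at most $\varepsilon_T$, where $\varepsilon_T\to0$ does not depend on $\vartheta$.

*Claim. Let $\vartheta$ and $\vartheta'$ agree through round $T$, and let $(x^s)$ be the play in system $\vartheta$. Suppose both systems are regular after $T$, and*
$$|\theta_s-x^s|\le a\quad\text{and}\quad|\theta'_s-x^s|\le a\qquad\text{for all }s>\sqrt T.\tag{5.5}$$
*Then the two systems have the same observations and actions in every round.*

The systems coincide through round $T$, including the delivery times assigned to the first $T$ reports. Let $t>T$, and suppose that the observations agree before round $t$. Then the actions agree through round $t$. By (5.5), all rounds in $(\sqrt T,t]$ are active in both systems. In each system, regularity gives
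$$\frac s{\sqrt c}\,p_{\min}\le G_s\le\sqrt c\,s\,p_{\max}\qquad(T<s\le t).$$

This has two consequences. First, $s\le\tau_s\le D(s)$ for $T<s\le t$, so these reports are delivered exactly at $\tau_s$. Second, any point for which the right side of (5.4) equals $t$ satisfies $\zeta\le t\,p_{\min}(y)/\sqrt c\le G_t(y)$, so it has been collected by round $t$.

The arrivals in round $t$ therefore consist of:

- the reports from the first $T$ rounds that were assigned to round $t$;
- the first coordinates of all points not collected by round $T$ for which the right side of (5.4) equals $t$.

Both lists are the same in the two systems. The claim follows by induction.

**Step 4: Conclusion.** For Statement 1, suppose the convergence probability is always at least $3\eta>0$. We construct sequences $\vartheta^1,\vartheta^2,\dots$ with values in $(-a/2,a/2)$, distinct final values $\theta^{(j)}$, and $\Omega(\vartheta^j)<\eta$. By (5.3), play in system $\vartheta^j$ then converges to $\theta^{(j)}$ with probability at least $2\eta$. Let $A_j$ be the event that it converges to one of $\theta^{(1)},\dots,\theta^{(j)}$.

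Start from $\vartheta^1\equiv0$. Given $\vartheta^j$, choose $T$ beyond its last change and so large that, in system $\vartheta^j$,
$$2\varepsilon_T+\mathbb P\big(A_j\text{ and }|x^s|>a/2\text{ for some }s>\sqrt T\big)\le\eta.$$
Let $\vartheta^{j+1}$ follow $\vartheta^j$ through round $T$ and then equal a new value $\theta^{(j+1)}$. If this value is close enough to $\theta^{(j)}$, then $\Omega(\vartheta^{j+1})<\eta$ by continuity.

By the claim, play in the new system converges to one of the old values with probability at least $\mathbb P(A_j)-\eta$. It converges to the new value with probability at least $2\eta$. Thus $\mathbb P(A_{j+1})\ge\mathbb P(A_j)+\eta$ for all $j$, which is impossible.

For Statement 2, suppose the rule guarantees error $e<a$ almost surely. Let $(x^t)$ be the play in system $\vartheta\equiv0$, and put $\psi(\theta)=\limsup_t|x^t-\theta|$. Then $\psi(0)\le e$ almost surely.

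Fix $\theta$, and let $\vartheta'$ switch from $0$ to $\theta$ after round $T$. By absolute continuity, play in system $\vartheta'$ almost surely has asymptotic distance at most $e$ from $\theta$. On the event $B=\{e<\psi(\theta)<a\}$, it must therefore differ from $(x^t)$. By the claim, $B$ and (5.5) hold together with probability at most $2\varepsilon_T$. But almost surely on $B$, condition (5.5) holds for all large $T$. Letting $T\to\infty$ gives $\mathbb P(B)=0$.

Almost surely, then, $\psi$ avoids $(e,a)$ at every rational $\theta\in[-1,1]$. Since $\psi$ is continuous, it avoids this interval everywhere. Since $\psi(0)\le e$, it follows that $\psi\le e$ on $[-1,1]$. This contradicts $\psi(-1)+\psi(1)\ge2>2e$. ∎

## 6 Conclusion

We determined how much delay noisy learning in $\lambda$-variationally stable games can tolerate without timestamps. For general noise the boundary lies at linear delays, and plain OMD handles every sublinear delay bound. For a known log-concave noise law the boundary is given by the tail gap, and it can lie well beyond linear growth. A one-bit tag on each report removes the boundary.

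These results are asymptotic. The order-statistic rule uses rapidly growing epochs and exact knowledge of the noise law, and we have not determined the best convergence rates below the threshold. The exact threshold for an arbitrary known noise law, without log-concavity, also remains open.
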